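# Sequential Testing of Multinomial Hypotheses with a Sharp Square-Root Dependence on the Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in the assignment or logging of units in a randomized experiment can be detected by monitoring the group counts. The multinomial-Dirichlet test of Lindon and Malek allows such monitoring at Type-I error $u$, but its guaranteed time to rejection grows at least linearly in the number of groups $d$. We modify its updating rule and obtain an explicit bound on the distribution of the rejection time, valid for every null and every alternative, in which $d$ enters only through a square root.

Write $L=\log(1/u)$ and let $K$ be the Kullback-Leibler divergence of the alternative from the null. For alternatives with bounded likelihood ratio, and apart from an unavoidable iterated logarithm of $1/K$, the expected time to rejection is at most $(1+o(1))(L+2\sqrt{dL})/K$ as $u\to0$, uniformly in $d$ and in the null. Neither the coefficient 1 of $L$ nor the coefficient 2 of $\sqrt{dL}$ can be lowered by any test. Without any condition on the likelihood ratio, and up to the same kind of iterated logarithm, the test is within a factor $O(1+\sqrt{d/L})$ of the best test that knows the alternative. The alternatives that force the constant 2 are those in which a small fraction of the groups lose all of their data.

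## 1 Introduction

The analysis of a randomized experiment is only as reliable as the code that assigns and records its units. In a simply randomized design with $d\ge2$ groups, the recorded assignments should satisfy

$$x_1,x_2,\ldots\overset{\text{i.i.d.}}{\sim}\text{Multinomial}(1,\theta_0),\tag{1}$$

where $\theta_0$ is a known probability vector with positive entries. A biased assignment or a loss of records replaces $\theta_0$ by an unknown $\theta$, which produces a sample ratio mismatch (Fabijan et al., 2019). The number of groups can be very large when the check is run on the cells of a factorial design or on the buckets of a hash function.

A *level-$u$ test* is a possibly randomized stopping time $\sigma\in\{1,2,\ldots,\infty\}$, the time at which (1) is rejected, with $\mathbb P_{\theta_0}(\sigma<\infty)\le u$. Lindon and Malek (2020) obtain one by thresholding the posterior odds of a multinomial-Dirichlet model. Their Theorem 3.3 bounds the probability of rejection by time $n$. It applies once $n\|\theta-\theta_0\|_1^2$ exceeds a threshold which, for the priors covered by its proof, is at least linear in $d$.

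Put $L=\log(1/u)$ and $K=D_{KL}(\theta\|\theta_0)$. Every level-$u$ test satisfies Wald's inequality

$$K\,\mathbb E_\theta\sigma\ge L\tag{2}$$

(Wald, 1945; Agrawal et al., 2026, Theorem 3.1). Known upper bounds are of two kinds. Tests based on mixtures or on the empirical relative entropy adapt to $K$, and mixtures attain (2) as $u\to0$ with $d$ fixed. Their guarantees carry an additive cost at least linear in $d$ (Lindon and Malek, 2020; Manole and Ramdas, 2023; Ryu and Wornell, 2024).

Tests from the distribution testing literature use of order $(L+\sqrt{dL})/\|\theta-\theta_0\|_1^2$ observations (Diakonikolas et al., 2018), and Fawzi et al. (2022) make them sequential at the cost of an iterated logarithm. These bounds have the right dependence on $d$. However, they hold only up to a constant factor, and $\|\theta-\theta_0\|_1^2$ can be smaller than $K$ by an arbitrarily large factor. Lost data is a typical case.

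This paper gives one test with both advantages and identifies the constants. In the sense made precise in Corollary 3.2, it satisfies

$$K\,\mathbb E_\theta\tau\le(1+o(1))\left(L+2\sqrt{dL}\right).$$

Section 2 defines the test. Section 3 states the Type-I guarantee, the finite-sample bound on the time to rejection, and matching lower bounds. Section 4 works through two examples, and Section 5 relates the method to earlier work. Proofs are in the appendix.

## 2 Sequential Multinomial Test with Discounted Counts

Each $x_n$ is a coordinate vector in $\mathbb R^d$, and $|v|=\sum_iv_i$. Given positive vectors $\alpha_n$ computed from $x_{1:n}$, define odds by

$$E_0=1,\qquad E_n=\frac{\alpha_{n-1}\cdot x_n}{|\alpha_{n-1}|\;(\theta_0\cdot x_n)}\,E_{n-1}.\tag{3}$$

The update $\alpha_n=\alpha_{n-1}+x_n$, started from any positive $\alpha_0$, gives the posterior odds of Lindon and Malek. We denote them by $O_n^{\rm Dir}$.

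For $k\ge1$ and $0<\gamma\le1/4$, let $E_n^{\gamma,k}$ be the odds (3) obtained instead from

$$\alpha_0=k\theta_0,\qquad \alpha_n=\Big(1-\frac1k\Big)\alpha_{n-1}+(1-\gamma)x_n+\gamma\theta_0+\frac1{2k}\mathbf 1.\tag{4}$$

Old counts are discounted, and a fraction $\gamma$ of each new count is spread according to the null. The last term is the important one. The Jeffreys prior gives every group half a count at the outset, whereas (4) supplies that half count gradually, over about $k$ observations. This is fast enough to protect against rare groups and slow enough to avoid a cost linear in $d$.

The best $\gamma$ and $k$ depend on the alternative, so we average over them. For $\gamma\in\mathcal G=\{1/4,1/8,1/16,\ldots\}$ and $j\in\mathbb Z$, put

$$k_{\gamma,j}=\max\{1,\,de^{\gamma j}\},\qquad \pi_{\gamma,j}=\frac{\gamma^3}{3}(1+\gamma|j|)^{-1-\gamma}.$$

Comparison with an integral gives $\sum_j(1+\gamma|j|)^{-1-\gamma}\le1+2/\gamma^2\le3/\gamma^2$. Hence $\pi_0=1-\sum_{\gamma,j}\pi_{\gamma,j}\ge1/2$. The proposed statistic and test are

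$$O_n=\pi_0O_n^{\rm Dir}+\sum_{\gamma\in\mathcal G}\sum_{j\in\mathbb Z}\pi_{\gamma,j}E_n^{\gamma,k_{\gamma,j}},\qquad \tau=\inf\{n\ge1:O_n\ge1/u\}.\tag{5}$$

The statistic depends on neither $u$ nor the alternative.

## 3 Theoretical Results

The first result shows that the modification preserves validity under optional stopping and continuation.

**Theorem 3.1.** *(Type-I Error)* For every $u\in(0,1)$,

$$\mathbb P_{\theta_0}(\exists n:O_n\ge1/u)\le u.$$

On every sample path, $\tau$ is at most the rejection time of the multinomial-Dirichlet test at level $u/2$.

The proof is in Appendix A. To measure how far $\theta$ is from the null, we use the Hellinger divergences

$$H_\gamma=\frac1{2\gamma}\Big(1-\sum_i\theta_i^{1-2\gamma}\theta_{0,i}^{2\gamma}\Big),\qquad 0<\gamma\le\tfrac14,$$

which are positive for $\theta\ne\theta_0$. They interpolate between the squared Hellinger distance and $K$. With $\Gamma=\max_i\theta_i/\theta_{0,i}$, Appendix D shows that

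$$H_{1/4}=\sum_i\big(\sqrt{\theta_i}-\sqrt{\theta_{0,i}}\big)^2\ge\tfrac14\|\theta-\theta_0\|_1^2,\qquad H_\gamma\ge(1-2\gamma)\Gamma^{-2\gamma}K.\tag{6}$$

The central estimate concerns a single term of the mixture.

**Lemma 3.1.** *(Growth of the Discounted Odds)* Let $k\ge1$, $0<\gamma\le1/4$ and $N_n=\sum_{t=1}^{n-1}\big(1-(1-1/k)^t\big)$. For all $\theta$, $n\ge1$ and $z\in\mathbb R$,

$$\mathbb P_\theta\big(\log E_n^{\gamma,k}<z\big)\le\exp\left\{-\frac\gamma4\left[\Big((1-\gamma)H_\gamma-\frac d{2k}\Big)N_n-z\right]\right\}.$$

The proof occupies Appendices B and C. To see where the square root comes from, take $\gamma$ small, $k=d/K$ and $1\ll n\ll k$. Then $N_n\approx n^2/(2k)$, and the lemma guarantees log odds of about $(nK)^2/(4d)$. This reaches $L$ when $nK=2\sqrt{dL}$. The main theorem makes the calculation precise in all regimes. Write

$$\Psi(A)=A+2\sqrt{dA}.$$

**Theorem 3.2.** *(Time to Rejection)* Let $\theta\ne\theta_0$, $u,\beta\in(0,1)$, $\gamma\in\mathcal G$ and $0<H\le H_\gamma$. Put

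$$A_\beta=\log\frac3{u\gamma^4}+\log\big(2+|\log H|\big)+\frac4\gamma\log\frac1\beta.$$

Then

$$\mathbb P_\theta(\tau\le n)\ge1-\beta\qquad\text{for all integers }n\ge1+\frac{(1+8\gamma)\Psi(A_\beta)}H,\tag{7}$$

and

$$\mathbb E_\theta\tau\le2+\frac{(1+8\gamma)\Psi(A_{1/e})}H.\tag{8}$$

The test does not depend on $\gamma$, $H$ or $\beta$, so these may be chosen separately for each alternative. There is no condition on the smallest entry of $\theta_0$, and $\theta$ may have zero entries. The theorem and its three corollaries are proved in Appendix D. Throughout, $C$ denotes an absolute constant.

**Corollary 3.1.** *(Hellinger Distance)* Let $h^2=\sum_i(\sqrt{\theta_i}-\sqrt{\theta_{0,i}})^2>0$ and

$$A=\log(768/u)+\log(2+|\log h^2|)+16\log(1/\beta).$$

Then $\mathbb P_\theta(\tau\le n)\ge1-\beta$ for all integers $n\ge1+3\Psi(A)/h^2$. The same holds with $h^2$ replaced throughout by $\|\theta-\theta_0\|_1^2/4$.

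The $\ell_1$ version is the direct counterpart of Theorem 3.3 of Lindon and Malek. The linear dependence on $d$ has become a square root, and the logarithm of the sample size has become an iterated logarithm. Smaller values of $\gamma$ give the sharp constants.

**Corollary 3.2.** *(Kullback-Leibler Divergence)* Let $\theta\ne\theta_0$, $L_0=L+\log(2+|\log K|)$ and $\delta=\sqrt{(1+\log\Gamma)/L_0}$. If $\delta\le1$, then

$$K\,\mathbb E_\theta\tau\le(1+C\delta)\left(L_0+2\sqrt{dL_0}\right).$$

Moreover, $K\tau\le\big(1+C\delta\log(e/\beta)\big)\big(L_0+2\sqrt{dL_0}\big)$ with probability at least $1-\beta$.

An iterated logarithm of $1/K$ is necessary even for $d=2$ (Farrell, 1964). Some condition on $\Gamma$ is also necessary for a bound in terms of $K$, as Section 4.2 shows. No such condition is needed for a comparison with the best test for a known alternative.

**Corollary 3.3.** *(Comparison with an Oracle)* Let $u\le e^{-4}$ and $\theta\ne\theta_0$. Let $\sigma$ be any level-$u$ test, possibly designed for $\theta$, with $T=\mathbb E_\theta\sigma<\infty$. With $L_1=L+\log(2+\log T)$,

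$$\mathbb E_\theta\tau\le C\,\frac{L_1+\sqrt{dL_1}}L\;T.$$

We turn to lower bounds, which are proved in Appendix E. Part (b) below is a standard argument, included to cover all values of $d/L$.

**Theorem 3.3.** *(Lower Bounds)* Let $\theta_0$ be uniform.

(a) For every $c\in(0,2)$ there is an integer $r\ge3$ with the following property. Along any sequence with $u\to0$ and $d/L\to\infty$, and for any level-$u$ tests $\sigma$, there are alternatives with $\Gamma\le3/2$ and $K\to\log\frac r{r-1}$ such that

$$\mathbb P_\theta\big(K\sigma\le c\sqrt{dL}\big)\to0.$$

(b) For all $d\ge2$, $u\le1/2$ and level-$u$ tests $\sigma$, there is an alternative with $\Gamma=2$ and $\frac23\log2\le K\le\log2$ such that $K\,\mathbb E_\theta\sigma\ge\max\{L,\sqrt{dL}/20\}$.

To combine the two directions, consider the minimax cost

$$V=\inf_{\sigma}\ \sup\{K\,\mathbb E_\theta\sigma:\ \Gamma\le2,\ K\ge u\},$$

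where the infimum is over level-$u$ tests. On this class $L_0=L+O(\log L)$ and $\delta\to0$ as $u\to0$. Corollary 3.2 therefore gives $V\le(1+o(1))\Psi(L)$, uniformly in $d$ and $\theta_0$. For the uniform null, Theorem 3.3 shows that $V$ is always of order $\Psi(L)$, and that

$$V=(1+o(1))\left(L+2\sqrt{dL}\right)\qquad\text{if }u\to0\text{ and }d/L\to0\text{ or }d/L\to\infty.$$

## 4 Examples

### 4.1 Lost Data in a Balanced Design

Let $\theta_0$ be uniform, and suppose that all records from a fraction $\varepsilon\le1/2$ of the groups are dropped. Then

$$\|\theta-\theta_0\|_1=2\varepsilon,\qquad \Gamma=\frac1{1-\varepsilon},\qquad K=\log\Gamma\ge\varepsilon,\qquad H_{1/4}=2\big(1-\sqrt{1-\varepsilon}\big)\ge\varepsilon.$$

Ignoring iterated logarithms, the guarantee of Lindon and Malek needs at least of order $(L+d)/\varepsilon^2$ observations. The $\ell_1$ bounds from distribution testing need of order $(L+\sqrt{dL})/\varepsilon^2$. Corollary 3.2 gives $(1+o(1))(L+2\sqrt{dL})/\varepsilon$.

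For a numerical instance, take $d=10^6$ hash buckets, $\varepsilon=0.01$, $u=0.05$ and $\beta=0.1$. With $\gamma=1/4$ and $H=0.01$ we have $A_\beta<48.4$. By Theorem 3.2, the test rejects within $4.2\times10^6$ observations with probability at least $0.9$. The bound of Lindon and Malek with $\alpha_{0,i}=1/2$ begins to apply at about $3\times10^{10}$ observations. These figures compare guarantees, not simulated rejection times.

### 4.2 Leakage into a Rare Group

Let $\theta_0=(1-p,p)$ and $\theta=(1-\varepsilon,\varepsilon)$, and let $p\to0$. Then $K\to\infty$. Yet every level-$u$ test satisfies $\mathbb P_\theta(\sigma\le n)\le u+n\varepsilon$, because the laws of $x_{1:n}$ are within $n\varepsilon$ in total variation. Of order $1/\varepsilon$ observations are therefore needed, so the dependence on $\Gamma$ in Corollary 3.2 cannot be dropped.

Theorem 3.2 still gives the right answer. As $p\to0$,

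$$H_\gamma\to\frac{1-(1-\varepsilon)^{1-2\gamma}}{2\gamma}\ge\frac\varepsilon{4\gamma}.$$

Taking $\gamma$ of order $1/L$ yields $\mathbb E_\theta\tau=O(1/\varepsilon)$, provided $L\ge4$ and $\log\log(1/\varepsilon)\le L$.

## 5 Discussion

Several ingredients of the construction are classical. Likelihood ratios with a predictable estimate of the alternative were studied by Robbins and Siegmund (1974). Good (1967) averaged over the Dirichlet concentration, and averaging over scales to obtain an iterated logarithm appears in Robbins (1970). Half counts are those of Krichevsky and Trofimov (1981), and exponential smoothing of frequencies is common in data compression (Mattern, 2015). In the proofs, conditioning on the failure event and charging its relative entropy follows Csiszár (1984) and Marton (1986). The lower bounds adapt the paired construction of Paninski (2008) to blocks of $r$ groups. The ingredient we believe to be new is the one-step inequality of Lemma B.1. It shows that a pseudo-count of $1/(2k)$ per step pays for the estimation noise in every group, however rare.

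Among fixed-sample results, Daskalakis et al. (2018) obtain the rate $\sqrt d/h^2$ at constant error probabilities and observe that no finite rate holds in terms of $K$ alone. Sharp constants are known for the uniform null under $\ell_1$ or $\ell_p$ separation (Gupta and Price, 2022; Kipnis, 2026). Pensia et al. (2024) show that skewed Hellinger divergences govern the testing of two simple hypotheses with unequal errors, which is the idea behind Corollary 3.3. Blanc et al. (2025, Remark 1) note that a factor $\sqrt d$ must be lost against an oracle that knows $\theta$, and they compete instead with an oracle that knows $\theta$ up to relabeling.

The test is inexpensive to run. Since $|\alpha_n|$ is deterministic and (3) uses only the observed coordinate, each term of (5) can be updated lazily in constant time. Dropping terms preserves validity. For a given $\gamma$, the proof of (7) at time $n$ uses only a value $k\le n\sqrt d$, and there are $O(\gamma^{-1}\log(nd))$ distinct such values.

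Some questions remain open. When $d$ is comparable to $L$, our upper and lower bounds agree only up to a constant factor. The constants in the lower-order terms are not optimized, and for small $d$ the Dirichlet term in (5) may well be the first to reject. Finally, a very unbalanced null can behave as if it had fewer than $d$ groups, as it does under $\ell_1$ separation (Valiant and Valiant, 2017). Our bound is sharp for the worst null and does not capture that effect.

## A Control of the Type-I Error

*Proof of Theorem 3.1.* Under the null, the multiplier in (3) has conditional mean $\sum_i\alpha_{n-1,i}/|\alpha_{n-1}|=1$. Every process in the mixture (5) is therefore a nonnegative martingale started at 1, and so is $O_n$. By the inequality of Ville (1939), such a martingale ever reaches $1/u$ with probability at most $u$. The second claim follows from $O_n\ge O_n^{\rm Dir}/2$. ∎

## B One-Step Inequalities for the Updating Rule

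Fix $\gamma\in(0,1/4]$ and $k\ge1$. Put $\eta=1/k$ and $\xi_t=\alpha_t/k$, so that (4) becomes

$$\xi_0=\theta_0,\qquad \xi_{t+1}=(1-\eta)\xi_t+\eta\big((1-\gamma)x_{t+1}+\gamma\theta_0\big)+\tfrac12\eta^2\mathbf 1.$$

By induction, with the convention $0^0=1$,

$$\xi_{t,i}\ge\gamma\theta_{0,i},\qquad |\xi_t|=1+\tfrac12d\eta\big(1-(1-\eta)^t\big).\tag{9}$$

The two lemmas below concern one group, with null probability $p>0$. For $y>0$ define

$$\psi_p(y)=\frac{1-(p/y)^\gamma}\gamma.$$

This function is increasing and concave, its derivative is convex, and $\psi_p(p)=0$. Let $T_m(y)=\psi_p(m)+\psi_p'(m)(y-m)$ be its tangent line at $m$. Then $T_m\ge\psi_p$, and

$$T_m(0)=\frac{1-(1+\gamma)(p/m)^\gamma}\gamma,\qquad \frac{\partial}{\partial m}T_m(0)=(1+\gamma)\psi_p'(m).\tag{10}$$

**Lemma B.1.** Let $\xi\ge\gamma p$. There is $m\ge\gamma p$, not depending on $x$, such that for $x\in\{0,1\}$ the updated value $\xi'=(1-\eta)\xi+\eta((1-\gamma)x+\gamma p)+\eta^2/2$ satisfies

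$$\psi_p(\xi')\ge(1-\eta)\psi_p(\xi)+\eta(1-\gamma)T_m(x).$$

*Proof.* Write $\psi=\psi_p$, and put

$$a=(1-\eta)\xi+\eta\gamma p+\eta^2/2,\qquad J=\eta(1-\gamma),\qquad m=a+J/2.$$

Then $\xi'=a+Jx$ and $m\ge a\ge\gamma p$. Since $\psi'$ is convex, $\psi(a+J)-\psi(a)\ge J\psi'(m)$. Hence

$$\psi(\xi')\ge\psi(a)+Jx\,\psi'(m).\tag{11}$$

Concavity gives $\psi(\xi)\le\psi(a)+\psi'(a)(\xi-a)$, and the definition of $a$ gives $(1-\eta)(\xi-a)=\eta(a-\gamma p-\eta/2)$. Therefore

$$\psi(a)-(1-\eta)\psi(\xi)\ge\eta\Big[T_a(0)+\frac\eta2\psi'(a)+\gamma p\,\psi'(a)\Big].$$

By (10), and because $\psi'$ is decreasing,

$$T_m(0)\le T_a(0)+(1+\gamma)\frac J2\psi'(a)\le T_a(0)+\frac\eta2\psi'(a).$$

The bracket is thus at least $T_m(0)+\gamma p\,\psi'(m)$. Together with (11), this gives

$$\psi(\xi')-(1-\eta)\psi(\xi)\ge\eta\,T_m\big((1-\gamma)x+\gamma p\big)=\eta\big[(1-\gamma)T_m(x)+\gamma T_m(p)\big].$$

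Finally, $T_m(p)\ge\psi(p)=0$. ∎

The next lemma bounds the tangent line when the true probability $s$ of the group is perturbed to $rs$. Let $\varphi(r)=r\log r-r+1$, with $\varphi(0)=1$.

**Lemma B.2.** For $m\ge\gamma p$, $s>0$ and $r\ge0$,

$$T_m(rs)\ge\frac{1-(p/s)^{2\gamma}}{2\gamma}+(r-1)-\frac3\gamma\varphi(r).$$

*Proof.* Suppose first that $r\ge1/4$. Since $(p/(rs))^\gamma\le\frac12(p/s)^{2\gamma}+\frac12r^{-2\gamma}$,

$$T_m(rs)\ge\psi_p(rs)\ge\frac{1-(p/s)^{2\gamma}}{2\gamma}+(r-1)-\chi(r),\qquad \chi(r)=r-1-\frac{1-r^{-2\gamma}}{2\gamma}.$$

Both $\chi$ and $\varphi$ vanish at 1 together with their first derivatives. On $[1/4,\infty)$,

$$\chi''(r)/\varphi''(r)=(1+2\gamma)r^{-1-2\gamma}\le12\le3/\gamma.$$

Hence $\chi\le(3/\gamma)\varphi$ there, which proves the claim in this case.

Now let $r<1/4$. We have $(p/m)^\gamma\le\gamma^{-\gamma}\le\sqrt2$, so (10) gives

$$\gamma T_m(rs)\ge\gamma T_m(0)\ge1-\sqrt2(1+\gamma).$$

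Since $\varphi(r)\ge\varphi(1/4)>0.4$, the right side of the claim, multiplied by $\gamma$, is at most $0.5-0.75\gamma-1.2$. The first bound exceeds the second by $1.7-\sqrt2-(\sqrt2-0.75)\gamma$, which is positive for $\gamma\le1/4$. ∎

## C Growth of the Discounted Odds

*Proof of Lemma 3.1.* Write $E_n=E_n^{\gamma,k}$. We may assume that the event $\{\log E_n<z\}$ has probability $e^{-B}>0$ under $\theta$. Let $Q$ be the law of $x_{1:n}$ conditional on this event. Let $q_t$ be the conditional distribution under $Q$ of $x_{t+1}$ given $x_{1:t}$. It is supported on $\{i:\theta_i>0\}$. Put $b_t=\mathbb E_QD_{KL}(q_t\|\theta)\ge0$. The chain rule for relative entropy gives

$$\sum_{t=0}^{n-1}b_t=B.$$

Define $G_t=\sum_i\theta_i\,\psi_{\theta_{0,i}}(\xi_{t,i})$, so that $G_0=0$.

We first bound the log odds in terms of $G_t$. Let $f_{t,i}=\log(\xi_{t,i}/\theta_{0,i})$. The variational inequality for relative entropy and $\log y\le y-1$ give

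$$-\gamma\sum_iq_{t,i}f_{t,i}\le D_{KL}(q_t\|\theta)+\log\sum_i\theta_ie^{-\gamma f_{t,i}}\le D_{KL}(q_t\|\theta)-\gamma G_t.$$

By (3), $\log E_n=\sum_{t<n}(f_t\cdot x_{t+1}-\log|\xi_t|)$. By (9), $\sum_{t<n}\log|\xi_t|\le dN_n/(2k)$. Hence

$$\mathbb E_Q\log E_n\ge\sum_{t=0}^{n-1}\mathbb E_QG_t-\frac d{2k}N_n-\frac B\gamma.\tag{12}$$

We next bound $G_t$. Apply Lemma B.1 in each group with $\theta_i>0$. Its tangent line is affine and is determined by $x_{1:t}$, so the conditional mean of $T_m(x_{t+1,i})$ under $Q$ is $T_m(q_{t,i})$. Bound this by Lemma B.2 with $s=\theta_i$ and $r_i=q_{t,i}/\theta_i$, multiply by $\theta_i$, and sum over these groups. Since $\sum_i\theta_i(r_i-1)=0$ and $\sum_i\theta_i\varphi(r_i)=D_{KL}(q_t\|\theta)$, we obtain

$$\mathbb E_QG_{t+1}\ge(1-\eta)\,\mathbb E_QG_t+\eta(1-\gamma)\Big(H_\gamma-\frac{3b_t}\gamma\Big).$$

Iterating this inequality and summing over $t$ gives

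$$\sum_{t=0}^{n-1}\mathbb E_QG_t\ge(1-\gamma)\sum_{t=0}^{n-2}\big(1-(1-\eta)^{n-1-t}\big)\Big(H_\gamma-\frac{3b_t}\gamma\Big)\ge(1-\gamma)H_\gamma N_n-\frac{3B}\gamma.$$

Substitute into (12). Because $\log E_n<z$ under $Q$,

$$z>\Big((1-\gamma)H_\gamma-\frac d{2k}\Big)N_n-\frac{4B}\gamma.$$

Solving for $B$ completes the proof. ∎

## D Bounding the Time to Rejection

*Proof of Theorem 3.2.* Write $A=A_\beta$, and put

$$\Lambda=\frac{1+\gamma}{1-\gamma}A,\qquad \mu=(1-\gamma)H,\qquad t_\star=\frac{\Psi(\Lambda)}\mu,\qquad k_\star=\frac{2d+\sqrt{d\Lambda}}{2\mu}.$$

Let $j$ be the integer with $k_\star\le de^{\gamma j}<e^\gamma k_\star$, and let $k=k_{\gamma,j}$.

We first show that this term of the mixture has enough growth. The function $e^\gamma(1+\gamma)/(1-\gamma)^2$ is convex, equals 1 at $\gamma=0$, and is less than 3 at $\gamma=1/4$. It is therefore at most $1+8\gamma$. Also $\Psi(cA)\le c\Psi(A)$ for $c\ge1$. The condition in (7) thus implies $t:=n-1\ge e^\gamma t_\star$.

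If $k=de^{\gamma j}$, the inequality $y-1+e^{-y}\ge y^2/(2+y)$ for $y\ge0$ gives

$$N_n\ge\int_0^t(1-e^{-s/k})\,ds\ge\frac{t^2}{2k+t}\ge\frac{t_\star^2}{2k_\star+t_\star}.$$

The last step holds because $t^2/(2k+t)$ is increasing in $t$, decreasing in $k$, and homogeneous of degree one. Otherwise $k=1$ and $N_n=t$, so the same final bound holds. In both cases $k\ge k_\star$. Direct calculation gives

$$\mu-\frac d{2k_\star}=\mu\,\frac{\sqrt\Lambda+\sqrt d}{\sqrt\Lambda+2\sqrt d},\qquad \frac{t_\star}{2k_\star+t_\star}=\frac{\sqrt\Lambda}{\sqrt\Lambda+\sqrt d}.$$

Since $\mu t_\star=\sqrt\Lambda(\sqrt\Lambda+2\sqrt d)$, it follows that

$$\Big((1-\gamma)H_\gamma-\frac d{2k}\Big)N_n\ge\Lambda.\tag{13}$$

We next bound the weight of this term. We have $k_\star/d=(1+\frac12\sqrt{\Lambda/d})/((1-\gamma)H)$. Since $\Lambda\ge\log768>4$, the numerator lies in $[1,\sqrt\Lambda]$. Using $\gamma-\log(1-\gamma)\le1$, we get

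$$1+\gamma|j|\le2+|\log H|+\tfrac12\log\Lambda\le(2+|\log H|)\,\Lambda^{1/4}.$$

Together with $\log\Lambda\le\gamma\Lambda+\log(1/\gamma)$, this yields

$$\log\frac1{u\pi_{\gamma,j}}+\frac4\gamma\log\frac1\beta\le(1+\gamma)A+\gamma\Lambda=\Lambda.\tag{14}$$

On $\{\tau>n\}$ we have $\log E_n^{\gamma,k}<\log(1/(u\pi_{\gamma,j}))$. By Lemma 3.1, (13) and (14), this event has probability at most $\beta$. This proves (7).

For (8), put $F(b)=(1+8\gamma)\Psi(A_{e^{-b}})/H$, which is increasing and concave in $b\ge0$. By (7), $\mathbb P_\theta(\tau>2+F(b))\le e^{-b}$. So $\tau$ is stochastically dominated by $2+F(X)$, where $X$ is a standard exponential variable. Jensen's inequality gives $\mathbb E_\theta\tau\le2+F(1)$. ∎

*Proof of (6) and Corollary 3.1.* The first part of (6) is the Cauchy-Schwarz inequality applied to $\theta_i-\theta_{0,i}=(\sqrt{\theta_i}-\sqrt{\theta_{0,i}})(\sqrt{\theta_i}+\sqrt{\theta_{0,i}})$. For the second part, put $r_i=\theta_i/\theta_{0,i}$ and $g(r)=(r-r^{1-2\gamma})/(2\gamma)-r+1$. Then

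$$H_\gamma=\sum_i\theta_{0,i}\,g(r_i),\qquad K=\sum_i\theta_{0,i}\,\varphi(r_i).$$

Both $g$ and $\varphi$ vanish at 1 together with their first derivatives. On $(0,\Gamma]$ we have $g''(r)/\varphi''(r)=(1-2\gamma)r^{-2\gamma}\ge(1-2\gamma)\Gamma^{-2\gamma}$. Hence $g\ge(1-2\gamma)\Gamma^{-2\gamma}\varphi$ on $[0,\Gamma]$, which proves (6). Corollary 3.1 is Theorem 3.2 with $\gamma=1/4$. ∎

*Proof of Corollary 3.2.* Since $\delta\le1$, we have $\delta L_0\ge\delta^2L_0\ge1$. Let $\gamma$ be the largest element of $\mathcal G$ not exceeding $1/(4\delta L_0)$. Then

$$1/\gamma\le8\delta L_0,\qquad \gamma(1+\log\Gamma)\le\delta/4.$$

By (6), $H_\gamma\ge(1-2\gamma(1+\log\Gamma))K$, so we may take $H=(1-\delta/2)K$. Then $|\log H|\le|\log K|+\log2$, and

$$A_\beta\le L_0\big(1+C\delta\log(e/\beta)\big).$$

Apply (7) and (8), using $\Psi(cA)\le c\Psi(A)$ for $c\ge1$. After multiplication by $K$, the additive terms contribute at most $2K\le2\log\Gamma\le2\delta L_0$. ∎

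*Proof of Corollary 3.3.* Since $L\ge4$, we can choose $\gamma\in\mathcal G$ with $1/L\le\gamma<2/L$. Let $n=\lfloor9T\rfloor$. Markov's inequality gives $\mathbb P_\theta(\sigma>n)\le1/9$.

The Hellinger integral of order $1-2\gamma$ between the two laws of $x_{1:n}$ equals $(1-2\gamma H_\gamma)^n$. It is unchanged by adjoining any independent randomization used by $\sigma$. Split it over $\{\sigma\le n\}$ and $\{\sigma>n\}$, and apply Hölder's inequality on each part. This gives

$$1-2\gamma nH_\gamma\le(1-2\gamma H_\gamma)^n\le u^{2\gamma}+9^{-(1-2\gamma)}\le e^{-2}+\tfrac13<\tfrac12.$$

Thus $H_\gamma\ge1/(4\gamma n)\ge L/(72T)$. Apply (8) with $H=L/(72T)$, for which $A_{1/e}\le CL_1$. The additive 2 is absorbed because $T\ge1$. ∎

## E Lower Bounds for Arbitrary Tests

Fix $r\ge2$ and form $M=\lfloor d/r\rfloor$ disjoint blocks of $r$ groups. In each block choose one group, give it probability 0, and give the other $r-1$ groups probability $r/((r-1)d)$ each. Groups outside the blocks keep probability $1/d$. Every such alternative has

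$$\Gamma=\frac r{r-1},\qquad K=\frac{Mr}d\log\frac r{r-1}.$$

Let $\overline{\mathbb P}$ be the mixture in which the chosen groups are uniform and independent across blocks. It is enough to prove each bound under $\overline{\mathbb P}$, since some alternative in the mixture then satisfies it.

*Proof of Theorem 3.3(a).* Choose $c'\in(c,2)$, and then $r\ge3$ and $\epsilon>0$ such that

$$\frac{c'^2}4\Big(\frac r{r-1}\Big)^3<1-2\epsilon.$$

Implied constants below may depend on $r$. Put $n=\lfloor c\sqrt{dL}/K\rfloor$ and $\nu=c'\sqrt{dL}/K$. Draw an independent $N\sim\text{Poisson}(\nu)$ and observe $x_{1:N}$. The event $R=\{N\ge n,\ \sigma\le n\}$ has null probability at most $u$. Also $\mathbb P(N\ge n)\to1$, so it suffices to show that $\overline{\mathbb P}(R)\to0$.

Under both the null and $\overline{\mathbb P}$, the count vectors of the blocks are independent and identically distributed. The total $S_b$ of block $b$ is Poisson with mean $\lambda=r\nu/d$, and $\lambda\to0$ because $L/d\to0$. The likelihood ratio of $\overline{\mathbb P}$ to the null is $\prod_{b=1}^MZ_b$, where

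$$Z_b=\frac{\#\{\text{empty groups in block }b\}}r\Big(\frac r{r-1}\Big)^{S_b}.$$

If $S_b\le1$, then $Z_b=1$. If $S_b=2$, then $Z_b$ is the likelihood ratio of the indicator that the two observations fall in the same group. That event has conditional probability $p_1=1/(r-1)$ under $\overline{\mathbb P}$ and $p_0=1/r$ under the null. Since $p_0<p_1\le1/2$,

$$\overline{\mathbb E}[\log Z_b\mid S_b=2]=\int_{p_0}^{p_1}\frac{p_1-s}{s(1-s)}\,ds\le\frac{(p_1-p_0)^2}{2p_0(1-p_0)}=\frac1{2(r-1)^3}.$$

Under $\overline{\mathbb P}$ every block has an empty group, so $|\log Z_b|\le\log r+S_b$. It follows that

$$\overline{\mathbb E}\log Z_b\le\frac{\lambda^2}{4(r-1)^3}+O(\lambda^3),\qquad \overline{\mathbb E}(\log Z_b)^2=O(\lambda^2).$$

We have $K\ge1/r$ for large $d$, and hence $M\lambda^2\le r\nu^2/d\le c'^2r^3L$. Therefore $\sum_b\log Z_b$ eventually has mean at most $(1-2\epsilon)L$, and its variance is $O(L)$. A change of measure and Chebyshev's inequality give

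$$\overline{\mathbb P}(R)\le e^{(1-\epsilon)L}u+\overline{\mathbb P}\Big(\sum_b\log Z_b>(1-\epsilon)L\Big)\le e^{-\epsilon L}+O\Big(\frac1{\epsilon^2L}\Big)\to0.\qquad∎$$

*Proof of Theorem 3.3(b).* Take $r=2$, so that $\Gamma=2$ and $\frac23\log2\le K\le\log2$. Let $Z$ be the likelihood ratio of $\overline{\mathbb P}$ to the null on $x_{1:n}$. With independent uniform signs $s_1,\ldots,s_M$,

$$\mathbb E_{\theta_0}Z^2=\mathbb E\Big(1+\frac2d\sum_bs_b\Big)^n\le\cosh(2n/d)^M\le e^{n^2/d}.$$

For $n=\lfloor\sqrt{dL/2}\rfloor$, the Cauchy-Schwarz inequality gives $\overline{\mathbb P}(\sigma\le n)\le(ue^{n^2/d})^{1/2}\le u^{1/4}$. Hence

$$K\,\overline{\mathbb E}\sigma\ge\tfrac23(\log2)\,(1-2^{-1/4})\sqrt{dL/2}\ge\sqrt{dL}/20.$$

Some alternative in the mixture satisfies this bound, and by (2) it also satisfies $K\,\mathbb E_\theta\sigma\ge L$. ∎
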